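\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calP}{\mathcal P}
\newcommand{\rmd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newcommand{\Rant}{R_{\mathrm{ant}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
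\DeclareMathOperator{\sgn}{sgn}

\title{Random Quadratic Form with an Informed Drift:\\
Sharp Thresholds for Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Quadratic Form (RQF) of Engel and Shalova is a stochastic flow on a sphere which drives any two points into a polar or anti-polar configuration. We determine how far this survives the addition of a linear drift whose norm grows at most like $\sqrt t$. The answer depends on the \emph{information rate} $R$ of the drift, the exponential growth rate of the number of paths from which it is selected using the noise. Synchronization persists for all drifts with $R<1/2$ and for all adapted drifts with $R<2$. Both constants are sharp in every dimension: above them we construct bounded symmetric drifts under which any two given non-parallel points almost surely fail to synchronize.

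More generally, the critical rate for keeping $k$ points away from linear dependence is $k(k^2-1)/3$ for adapted drifts, and exactly one quarter of this for drifts that may see the future. For both classes we also find the least rate at which any prescribed Lyapunov spectrum can be attained.
\end{abstract}

\tableofcontents

\section{Introduction}
We consider the following equation on the sphere $\bbS^{n-1}$, $n\ge2$:
\begin{equation}\label{eq:model}
\rmd X_t=P_{X_t}(\partial Q_t+M_t\,\rmd t)X_t,\qquad P_X=I-XX^T,\qquad Q_t=\frac{1}{\sqrt2}(B_t+B_t^T).
\end{equation}
Here $B_t$ is an $n\times n$ matrix of independent Brownian motions, $\partial$ denotes the Stratonovich differential, and the matrix $M_t$ may depend on the noise. For $M=0$ this is the Random Quadratic Form (RQF) of Engel and Shalova \cite{ES}, up to the immaterial sign of $Q$. They prove that two solutions driven by the same noise satisfy $\ip{X_t}{Y_t}\to\pm1$ almost surely \cite[Theorem 4.8]{ES}, and they expect similar behaviour for a wider class of driving processes \cite[Remark 1.1]{ES}.

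For symmetric $M$, Eq.~\eqref{eq:model} is the RQF with driving process $Q_t+\int_0^tM_s\,\rmd s$. We locate the point at which synchronization breaks down in this class. The deciding quantity is the amount of information that $M$ carries about $Q$.

We define this quantity in Section~\ref{sec:rate} and motivate it in Section~\ref{sec:motivation}. Earlier work is reviewed in Section~\ref{sec:lit}, and the results are stated in Section~\ref{sec:results}.

\subsection{Information rate of a drift}\label{sec:rate}
Since $M$ may depend on the future of $Q$, we solve \eqref{eq:model} path by path. Set
\begin{equation}\label{eq:V}
\rmd G_t=\partial Q_t\,G_t,\qquad \dot W_t=G_t^{-1}M_tG_tW_t,\qquad V_t=G_tW_t,
\end{equation}
with $G_0=W_0=I$, and let $X_t=V_tX_0/|V_tX_0|$. For adapted $M$ the product rule gives $\rmd V_t=(\partial Q_t+M_t\rmd t)V_t$, so $X_t$ is the usual solution.

\begin{definition}[Drift, rate and look-ahead]\label{def:rate}
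Let $\zeta$ be a random element independent of $Q$, called the \emph{seed}. A \emph{drift} is a measurable process $M_t=M_t(\zeta,Q)\in\bbR^{n\times n}$ with $\|M_t\|\le C\sqrt{1+t}$ for some constant $C$.
\begin{itemize}
\item It has \emph{rate} $R$ if, for each $t$, the path $M|_{[0,t]}$ belongs to a list of at most $L(t)$ paths which depends measurably on $\zeta$ alone, where $\limsup_{t\to\infty}t^{-1}\log L(t)\le R$.
\item It has \emph{look-ahead} $\tau\ge0$ if, for each $t$, the path $M|_{[0,t]}$ is a measurable function of $\zeta$ and $Q|_{[0,t+\tau]}$. It is \emph{adapted} if it has look-ahead $0$.
\end{itemize}
\end{definition}

Thus a drift of rate $R$ can be described with at most $R$ nats per unit time. Deterministic drifts and drifts independent of $Q$ have rate $0$, whatever the constant $C$. The growth bound serves to pass from discrete to continuous times.

\subsection{Motivation: trained linear layers}\label{sec:motivation}
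In \cite{ES} the RQF models the linear layers of a transformer at initialization. Time is depth, points on the sphere are tokens, and synchronization is the collapse of all tokens onto one line. Training adds to the weights a correction which is a function of the initial weights. A correction built layer by layer from the forward pass corresponds to an adapted drift. A correction found by end-to-end training also depends on later layers and corresponds to an anticipating drift. In this simplified model we ask how long the description of the correction must be if the tokens are to keep spanning $k$ dimensions.

\subsection{Related work}\label{sec:lit}
\paragraph{The RQF.} The process $G_t$ and its Lyapunov exponents
\begin{equation}\label{eq:lambda}
\lambda=(n-1,\,n-3,\,\dots,\,1-n)
\end{equation}
are classical \cite{Newman,NRW}. Shalova \cite{Shalova} shows that an independent Brownian bias merges the two poles. She also obtains a bound of order $e^{-t/2}$ for the mean distance to the poles of the unforced RQF. The same exponent $1/2$ appears below as a threshold.

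\paragraph{Perturbations of Lyapunov spectra.} Atnip, Froyland, Gonz\'alez-Tokman and Quas \cite{AFGQ} and Bednarski, DeWitt and Quas \cite{BDQ} show that non-degenerate noise opens all Lyapunov gaps of a fixed bounded sequence of matrices. In \cite{BDQ} the gaps are at least of order $\varepsilon^2$ for noise of size $\varepsilon$. These discrete-time theorems are the closest lower bounds we know. The matrices there are chosen before the noise, which corresponds to $R=0$. In the other direction, the Ma\~n\'e--Bochi technique \cite{Bochi,BV,BB} closes non-dominated gaps by arbitrarily small perturbations, with no limit on the information used to select them. We treat perturbations that need not be small, at every rate $R$.

\paragraph{Control under data-rate constraints.} The data-rate theorem \cite{TM,NE} identifies the rate needed to stabilize a linear system with the sum of its positive exponents. Counting control paths as in Definition~\ref{def:rate} is the idea behind the invariance entropy of Colonius and Kawan \cite{CK}; see \cite{DK} for deterministic systems on flag manifolds and \cite{KD} for rates needed to \emph{achieve} synchronization. Our formula for adapted drifts is a sum of positive parts of the same kind. Here, however, each control path produces a different random cocycle, so the lower bound has to hold uniformly over these cocycles. Our formula for anticipating drifts is quadratic.

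\subsection{Main results}\label{sec:results}
For deterministic $x_1,\dots,x_k\in\bbS^{n-1}$ let $X^1_t,\dots,X^k_t$ be the solutions of \eqref{eq:model} started at these points, with the same $Q$ and $M$. Write
\[
\vol_t=|X_t^1\wedge\dots\wedge X_t^k|,\qquad R_k=\frac{k(k^2-1)}{3}.
\]
For $k=2$ we have $\vol_t^2=1-\ip{X^1_t}{X^2_t}^2$, so $\vol_t\to0$ is the synchronization of \cite{ES}, and $R_2=2$.

\begin{theorem}[Sharp thresholds]\label{th:thresholds}
Let $2\le k\le n$.
\begin{itemize}
\item Suppose that a drift has rate $R<R_k/4$, or that it is adapted and has rate $R<R_k$. Then, for any $x_1,\dots,x_k$, almost surely $\vol_t\to0$ exponentially fast.
\item For every $R>R_k/4$ there is a bounded symmetric drift of rate $R$ and finite look-ahead such that, for any linearly independent $x_1,\dots,x_k$, the family $(\log\vol_t)_{t\ge0}$ is tight. In particular $\bbP(\vol_t\to0)=0$. For $R>R_k$ the drift can be chosen adapted.
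\end{itemize}
\end{theorem}

The thresholds do not depend on $n$, and seeing the future saves exactly a factor of four. A short look-ahead saves little: with look-ahead $\tau$, collapse still occurs for $R<R_k/(1+10\sqrt{R_k\tau})$, see Theorem~\ref{th:collapse}.

The second result describes the whole spectrum. Let $\kappa_1(g)\ge\dots\ge\kappa_n(g)$ be the logarithms of the singular values of $g$. We say that a drift \emph{attains} $\gamma$ if $\kappa(V_t)/t\to\gamma$ almost surely. Let $\calC$ be the cone of non-increasing vectors in $\bbR^n$, with the Euclidean distance.

\begin{theorem}[Attainable Lyapunov spectra]\label{th:spectra}
Let $\gamma\in\calC$ and $R\ge0$.
\begin{itemize}
\item Some drift of rate $R$ attains $\gamma$ if and only if
\[
R\ \ge\ \Rant(\gamma):=\tfrac14\dist(\gamma-\lambda,\calC)^2 .
\]
\item Some adapted drift of rate $R$ attains $\gamma$ if and only if
\[
R\ \ge\ \Rad(\gamma):=\sum_{i<j}\big(2(j-i)-(\gamma_i-\gamma_j)\big)_+ .
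\]
\end{itemize}
In both cases the drift can be chosen symmetric.
\end{theorem}

For example, when $n=2$, lowering the gap from $2$ to $2-\varepsilon$ costs $\varepsilon$ for adapted drifts and $\varepsilon^2/8$ for anticipating ones. The drifts in Theorem~\ref{th:spectra} obey the growth bound of Definition~\ref{def:rate}, but we do not claim that they are bounded.

Section~\ref{sec:background} collects the tools on matrix products. The lower bounds are proved in Sections~\ref{sec:distr} and~\ref{sec:pathwise}, and the matching examples are built in Sections~\ref{sec:codes} and~\ref{sec:examples}. Section~\ref{sec:discussion} lists what remains open.

\section{Background on Matrix Products}\label{sec:background}
\subsection{Frames and singular values}
For an invertible matrix $g$ let $\ell(g)=\log\max(\|g\|,\|g^{-1}\|)$, where $\|\cdot\|$ is the operator norm. This function is subadditive, and $|\kappa_i(gg')-\kappa_i(g')|\le\ell(g)$. The propagator $V_{s,t}=V_tV_s^{-1}$ is given by \eqref{eq:V} with $G_{s,t}=G_tG_s^{-1}$ in place of $G_t$. Gronwall's inequality therefore yields
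\begin{equation}\label{eq:gronwall}
\ell(V_{s,t})\le\ell(G_{s,t})+\int_s^te^{2\ell(G_{s,r})}\|M_r\|\,\rmd r .
\end{equation}
For each $T$, the variable $\sup_{0\le s\le t\le T}e^{\ell(G_{s,t})}$ has all moments. By the Borel--Cantelli lemma, every drift thus satisfies
\begin{equation}\label{eq:tempered}
\sup_{m\le s\le t\le m+T}\ell(V_{s,t})=o(m)\quad\text{almost surely as }m\to\infty .
\end{equation}

A \emph{frame} is a matrix $K\in SO(n)$, and $\rmd K$ is the Haar probability measure. For $\det g>0$ write the QR decomposition of $gK$ as
\[
gK=(g\cdot K)\,\Delta(g,K),\qquad \sigma_i(g,K)=\log\Delta(g,K)_{ii},
\]
where $g\cdot K$ is a frame and $\Delta(g,K)$ is upper triangular with positive diagonal. Then $|\sigma_i(g,K)|\le\ell(g)$, and
\begin{equation}\label{eq:cocycle}
\sigma(gg',K)=\sigma(g,g'\cdot K)+\sigma(g',K).
\end{equation}
The sum $S_j=\sigma_1+\dots+\sigma_j$ is the logarithm of the factor by which $g$ multiplies volumes in the span of the first $j$ columns of $K$. We write $g^{[j]}$ for the upper left $j\times j$ block of $g$. The next two lemmas are standard.

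\begin{lemma}[Typical frames]\label{lem:typical}
There is a constant $C_n$ such that $\int|\kappa(g)-\sigma(g,K)|\,\rmd K\le C_n$ whenever $\det g>0$.
\end{lemma}
\begin{proof}
Write $g=O'e^{\kappa(g)}O$ with $O,O'\in SO(n)$, identifying vectors with diagonal matrices. Then
\[
0\le\kappa_1(g)+\dots+\kappa_j(g)-S_j(g,K)\le-\log|\det(OK)^{[j]}| .
\]
The integral of the right side does not depend on $O$. It is finite because $\det K^{[j]}$ is a non-zero real analytic function on $SO(n)$.
\end{proof}

\begin{lemma}[Lyapunov's triangular criterion]\label{lem:triangular}
Let $\Delta_m$ be upper triangular matrices with positive diagonal and $\ell(\Delta_m)=o(m)$. Let $\Pi_m=\Delta_m\cdots\Delta_1$. If $m^{-1}\log(\Pi_m)_{ii}\to v_i$ for all $i$, then $\kappa(\Pi_m)/m$ converges to the non-increasing rearrangement of $v$.
\end{lemma}
\begin{proof}
An entry of $\Pi_m$ is a sum over polynomially many monotone paths of indices. Each path has fewer than $n$ off-diagonal factors, bounded by $e^{o(m)}$, and at most $n$ runs of diagonal factors. A run of length $r$ at index $i$ contributes $e^{rv_i+o(m)}$, uniformly in its position. Together with the diagonal entries this gives $m^{-1}\log\|\Pi_m\|\to\max_iv_i$. Now apply this conclusion to the exterior powers, which are triangular in the lexicographic basis.
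\end{proof}

\subsection{Spherical integrals and the rate functions}
The vector $\lambda/2$ is the half-sum of the positive roots of $SL_n(\bbR)$. We use Harish-Chandra's functional equation for spherical functions in the following form.

\begin{proposition}[{Functional equation, \cite[Ch.~IV, Theorem 4.3]{Helgason}}]\label{prop:HC}
For $g\in SL_n(\bbR)$, the function $\nu\mapsto\int e^{\ip{\nu-\lambda/2}{\sigma(g,K)}}\rmd K$ is invariant under permutations of the coordinates of $\nu\in\bbR^n$.
\end{proposition}

Let $\calP$ be the convex hull of the vectors $(w\lambda-\lambda)/2$, where $w$ runs over all permutations. The coordinates of each $p\in\calP$ sum to zero, so $\ip p{\sigma(g,K)}$ does not change when $g$ is rescaled. The function in Proposition~\ref{prop:HC} is convex and equals $1$ at $\lambda/2$. Hence
\begin{equation}\label{eq:HC}
\int e^{\ip{p}{\sigma(g,K)}}\,\rmd K\le1\qquad\text{for }p\in\calP,\ \det g>0 .
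\end{equation}
Put $\lambda^{(k)}=(k-1,k-3,\dots,1-k,0,\dots,0)$. Taking for $w$ the identity and the reversal of the first $k$ coordinates, we find
\begin{equation}\label{eq:lambdak}
-q\lambda^{(k)}\in\calP\ \text{ for }0\le q\le1,\qquad |\lambda^{(k)}|^2=\ip{\lambda^{(k)}}{\lambda}=R_k .
\end{equation}
Finally set $\Phi(u)=\sum_{i<j}(u_j-u_i)_+$, so that $\Rad(\gamma)=\Phi(\gamma-\lambda)$.

\begin{lemma}[Dual form of the rates]\label{lem:dual}
For each $\gamma\in\calC$ there are $p,p'\in\calP$ with
\[
\Rad(\gamma)=\ip{p}{\gamma-\lambda},\qquad \Rant(\gamma)=\ip{p'}{\gamma-\lambda}-|p'|^2 .
\]
\end{lemma}
\begin{proof}
Let $u=\gamma-\lambda$. We have $\ip\lambda u=\sum_{i<j}(u_i-u_j)$ and $\max_w\ip{w\lambda}u=\sum_{i<j}|u_i-u_j|$. This gives $p$.

Let $\eta$ be the projection of $u$ onto $\calC$, let $b=u-\eta$, and put $p'=b/2$. Then $\ip b\eta=0$, so $\ip{p'}u-|p'|^2=|b|^2/4=\Rant(\gamma)$. It remains to show that $p'\in\calP$.

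Since $b$ lies in the polar cone of $\calC$, its partial sums satisfy $c_j:=b_1+\dots+b_j\le0$ and $c_0=c_n=0$. From $0=\ip b\eta=\sum_{j<n}c_j(\eta_j-\eta_{j+1})$ we see that $\eta_j>\eta_{j+1}$ forces $c_j=0$, and then $b_j\ge0\ge b_{j+1}$. So the vector $\lambda+b=\gamma-\eta$ does not increase at such an index $j$. It does not increase where $\eta_j=\eta_{j+1}$ either, because $\gamma\in\calC$. As $c_j\le0$, this vector is majorized by $\lambda$. By Rado's theorem it is a convex combination of permutations of $\lambda$, which means that $p'\in\calP$.
\end{proof}

\section{Main Results}\label{sec:main}
The lower bounds rest on a splitting of $\sigma(V_t,K)-\lambda t$ into two terms:
\begin{itemize}
\item the work done by the drift, which costs information linearly;
\item a Brownian term, which only an anticipating drift can bias, at a quadratic cost.
\end{itemize}
The examples realize each of these costs by a separate code.

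\subsection{Distributional bounds}\label{sec:distr}
We begin with a finite-time bound in terms of the mutual information $\mathcal I_t$ between $M|_{[0,t]}$ and $Q$. In the setting of Definition~\ref{def:rate} one has $\mathcal I_t\le\log L(t)$, but no lists are needed here.

\begin{theorem}[Mutual information]\label{th:mutual}
For every drift and every $t>0$,
\[
\Rant\big(\bbE\,\kappa(V_t)/t\big)\le(\mathcal I_t+C_n')/t ,
\]
where $C_n'$ depends only on $n$. For adapted drifts the same holds with $\Rad$.
\end{theorem}

For any drift and any initial frame $K$, define $K_t$, $U_t$ and $\beta_t$ path-wise by
\begin{equation}\label{eq:split}
K_t=V_t\cdot K,\qquad U_t=\int_0^t\diag(K_s^TM_sK_s)\,\rmd s,\qquad
\sigma(V_t,K)=\lambda t+U_t+\sqrt2\,\beta_t .
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
If $M$ is adapted, then $\beta$ is a standard Brownian motion in $\bbR^n$ for the filtration generated by $\zeta$ and $Q$. If $M$ is deterministic, then moreover $\beta$ is independent of $U$, and for all $p\in\calP$ and $t\ge0$,
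\begin{equation}\label{eq:Ubound}
\int\bbE\,e^{\ip p{U_t}}\,\rmd K\le1,\qquad \sup_K\bbE\,e^{\ip p{U_t}}\le C' ,
\end{equation}
where $C'$ depends only on $n$ and on a bound for $\|M_s\|$ on $[0,1]$.
\end{lemma}
\begin{proof}
\emph{Step 1: the moving frame.} For a matrix $Y$ let $\pi(Y)$ be the skew-symmetric matrix which agrees with $Y$ below the diagonal. Differentiating $V_tK=K_t\Delta_t$ gives
\[
K_t^T\partial K_t+\partial\Delta_t\,\Delta_t^{-1}=K_t^T(\partial Q_t+M_t\rmd t)K_t .
\]
On the left, the first term is skew-symmetric and the second is upper triangular with diagonal $\rmd\sigma$. So $K_t^T\partial K_t$ is $\pi$ of the right side, and $\rmd\sigma$ is the diagonal of the right side.

By L\'evy's characterization, the It\^o integral $\tilde Q_t=\int_0^tK_s^T\rmd Q_sK_s$ is a Brownian motion with the law of $Q$. Let $\tilde A=\pi(\tilde Q)$. The martingale part of $\rmd K_t$ is $K_t\rmd\tilde A_t$, and
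\[
(\rmd\tilde Q\,\rmd\tilde A)_{ij}=\sum_l\rmd\tilde Q_{il}\,\rmd\tilde A_{lj}=\delta_{ij}\sum_l\sgn(l-i)\,\rmd t=\delta_{ij}\lambda_i\,\rmd t .
\]
Transposition gives $\rmd\tilde A\,\rmd\tilde Q=-\rmd\tilde Q\,\rmd\tilde A$. Therefore
\[
K_t^T\partial Q_tK_t=\rmd\tilde Q+\tfrac12(\rmd\tilde Q\,\rmd\tilde A-\rmd\tilde A\,\rmd\tilde Q)=\rmd\tilde Q+\diag(\lambda)\,\rmd t .
\]
It follows that $\sqrt2\beta$ is the diagonal of $\tilde Q$, which proves the first claim, and that
\begin{equation}\label{eq:frame}
\rmd K_t=K_t\big(\partial\tilde A_t+\pi(K_t^TM_tK_t)\,\rmd t\big).
\end{equation}
For deterministic $M$ this equation has a unique strong solution. Hence $U$ is a function of the off-diagonal entries of $\tilde Q$, and is independent of $\beta$.

\emph{Step 2: replacing the noise by rotations.} Let $M$ be deterministic and $A=\pi(Q)$. The law of $A$ is invariant under orthogonal conjugation. Let $\rmd H_t=(\partial A_t+M_t\rmd t)H_t$ with $H_0=I$, and repeat Step 1 for $K_t'=H_t\cdot K$. The process $\tilde A'_t=\int_0^t(K'_s)^T\rmd A_sK'_s$ has the law of $A$. It takes the place of both $\tilde Q$ and $\tilde A$, so the correction term vanishes and the noise has no diagonal part. Thus $K'$ solves \eqref{eq:frame} driven by $\tilde A'$, and
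\[
\sigma(H_t,K)=\int_0^t\diag\big((K_s')^TM_sK'_s\big)\,\rmd s .
\]
So $U_t$ has the law of $\sigma(H_t,K)$, where $H_t$ does not depend on $K$. The first bound in \eqref{eq:Ubound} now follows from \eqref{eq:HC} and Fubini's theorem.

\emph{Step 3: a fixed frame.} On $[0,1]$ the process $U$ is bounded, and \eqref{eq:frame} is a Brownian motion on $SO(n)$ with bounded measurable drift. By Aronson's upper estimate \cite{Aronson}, the density of such a process at time $1$ is bounded in terms of $n$ and the bound on the drift. The second bound follows from the Markov property at time $1$ and the first bound for the path $M_{1+\cdot}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mutual}]
Let $p\in\calP$. Regard $F=\int\ip p{U_t+\sqrt2\beta_t}\,\rmd K$ as a function of $Q$ and $M|_{[0,t]}$. If these two were independent, Jensen's inequality and Lemma~\ref{lem:split} would give $\bbE e^F\le e^{|p|^2t}$. The Donsker--Varadhan inequality therefore gives $\bbE F\le\mathcal I_t+|p|^2t$ under the true joint law. In the same way, $\bbE\int\ip p{U_t}\,\rmd K\le\mathcal I_t$. For adapted drifts $\bbE\beta_t=0$, so $\bbE F\le\mathcal I_t$. By Lemma~\ref{lem:typical}, $\bbE F$ differs from $\ip p{\bbE\kappa(V_t)-\lambda t}$ by at most $C_n|p|$. Now choose $p$ as in Lemma~\ref{lem:dual}.
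\end{proof}

\subsection{Path-wise bounds}\label{sec:pathwise}
The next theorem contains the first part of Theorem~\ref{th:thresholds}.

\begin{theorem}[Collapse below the threshold]\label{th:collapse}
Let $2\le k\le n$ and let $M$ be a drift of rate $R$. Put $c=R_k-2\sqrt{RR_k}$. If $M$ has look-ahead $\tau\ge0$, one may instead put $c=R_k-R(1+10\sqrt{R_k\tau})$. If $c>0$, then for any $x_1,\dots,x_k$, almost surely
\[
\limsup_{t\to\infty}\frac1t\log\vol_t\le-\frac{c}{k-1}.
\]
\end{theorem}

Throughout this subsection we condition on the seed, so the lists are deterministic. We discard from them all paths which violate the growth bound of $M$. We first bound the bias that a finite look-ahead can give to $\beta$. Step 2 of the proof uses a Gaussian selection inequality of the kind found in \cite{RZ}.

\begin{lemma}[Bias of the Brownian term]\label{lem:bias}
Let $M$ have rate $R$ and look-ahead $\tau>0$. For each frame $K$ and each unit vector $e$, almost surely
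\[
\limsup_{J\to\infty}\frac{\sqrt2\,\ip e{\beta_{J\tau}}}{J\tau}\le10\sqrt\tau\,R .
\]
\end{lemma}
\begin{proof}
Let $\calF_j$ be generated by $Q|_{[0,j\tau]}$. The path $m_j=M|_{[0,j\tau]}$ is $\calF_{j+1}$-measurable. Put $q_j(N)=\bbP(m_j=N\mid\calF_{j-1})$ and $s_j=-\log q_j(m_j)$.

\emph{Step 1: the sum of the $s_j$.} Fix a path $N$ on $[0,J\tau]$ with restrictions $N_j$ to $[0,j\tau]$. The variable $\one\{m_j=N_j\}/q_j(N_j)$, with $0/0=0$, is $\calF_{j+1}$-measurable and has conditional mean at most $1$ given $\calF_{j-1}$. So the product of these variables over $j=J,J-2,\dots$ has mean at most $1$. Summing over the list gives
\[
\bbE\exp(s_J+s_{J-2}+\cdots)\le L(J\tau).
\]
By Jensen's inequality, and by the Markov inequality with the Borel--Cantelli lemma,
\begin{equation}\label{eq:surprisal}
\sum_{j\le J}\bbE s_j=O(J),\qquad \limsup_{J\to\infty}\frac1{J\tau}\sum_{j\le J}s_j\le2R\quad\text{a.s.}
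\end{equation}

\emph{Step 2: one increment.} Let $\xi_j=\ip e{\beta_{j\tau}-\beta_{(j-1)\tau}}/\sqrt\tau$. On $\{m_j=N\}$ it coincides with the same variable for the deterministic drift $N$. By Lemma~\ref{lem:split}, the latter is standard normal and independent of $\calF_{j-1}$. For a standard normal $\xi$ and an event $E$ of probability $q$, Jensen's inequality applied to $e^{\theta\xi}$ and $e^{\xi^2/4}$ gives
\[
|\bbE[\xi\one_E]|\le q\sqrt{2\log(1/q)},\qquad \bbE[\xi^2\one_E]\le4q\log(\sqrt2/q).
\]
Put $r_j=\sqrt{s_j}\,\one\{s_j\ge\log2\}$. The paths $N$ with $q_j(N)\le1/2$ contribute at most $\sqrt2\,\bbE[r_j\mid\calF_{j-1}]$ to $\bbE[\xi_j\mid\calF_{j-1}]$. At most one path has $q=q_j(N)>1/2$. Passing to the complementary event bounds its contribution by $(1-q)\sqrt{2\log(1/(1-q))}$. This is again at most $\sqrt2\,\bbE[r_j\mid\calF_{j-1}]$, since the other paths have total probability $1-q$. Hence $Y_j=\xi_j-2\sqrt2\,r_j$ satisfies
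\[
\bbE[Y_j\mid\calF_{j-1}]\le0,\qquad \bbE Y_j^2\le C(1+\bbE s_j).
\]

\emph{Step 3: summation.} The variable $Y_j$ is $\calF_{j+1}$-measurable, and $\sum_j\bbE Y_j^2/j^2<\infty$ by \eqref{eq:surprisal}. The strong law for martingales, applied to even and odd $j$ separately, gives $\limsup J^{-1}\sum_{j\le J}Y_j\le0$. Since $r_j\le s_j/\sqrt{\log2}$, we obtain from \eqref{eq:surprisal}
\[
\sqrt2\,\ip e{\beta_{J\tau}}=\sqrt{2\tau}\sum_{j\le J}\xi_j\le\frac{8}{\sqrt{\log2}}\sqrt\tau\,R\,J\tau+o(J).
\]
Finally, $8/\sqrt{\log2}<10$.
\end{proof}

\begin{proposition}[Growth of a frame]\label{prop:frame}
Let $M$ have rate $R$, let $K$ be a frame and let $p\in\calP$. Almost surely,
\[
\limsup_{t\to\infty}\frac1t\ip p{\sigma(V_t,K)-\lambda t}\le R+|p|^2 .
\]
If $M$ has look-ahead $\tau\ge0$, the right side may be replaced by $R(1+10\sqrt\tau\,|p|)$.
\end{proposition}
\begin{proof}
The quantities in \eqref{eq:split} are path-wise functions of $Q$ and $M$. We may therefore sum the bounds of Lemma~\ref{lem:split} over the list, which gives
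\[
\bbE\,e^{\ip p{U_t}}\le C'L(t),\qquad \bbE\,e^{\ip p{U_t+\sqrt2\beta_t}}\le C'L(t)e^{|p|^2t}.
\]
Along any arithmetic progression of times, the Borel--Cantelli lemma yields the first claim and also $\limsup\ip p{U_t}/t\le R$. For the second claim, add Lemma~\ref{lem:bias} if $\tau>0$. If $\tau=0$, use that $\beta$ is a Brownian motion, so $\beta_t/t\to0$. By \eqref{eq:tempered} and \eqref{eq:cocycle}, the bounds on $\sigma$ extend to all times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:collapse}]
\emph{Step 1: frames.} By \eqref{eq:lambdak}, Proposition~\ref{prop:frame} applies to $p=-q\lambda^{(k)}$ for $0<q\le1$. For every frame $K$ it gives
\[
\liminf_{t\to\infty}\frac1t\ip{\lambda^{(k)}}{\sigma(V_t,K)}\ge R_k-\frac Rq-qR_k .
\]
Take $q=\sqrt{R/R_k}$, or let $q\to0$ if $R=0$. In the case of look-ahead $\tau$, use the second bound with $q=1$ instead. In both cases the lower limit is almost surely at least $c$.

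\emph{Step 2: from frames to points.} We may assume that the $x_i$ are linearly independent, since otherwise $\vol_t=0$. Choose frames $K^+$ and $K^-$ whose first $j$ columns span the same spaces as $x_1,\dots,x_j$ and $x_{k-j+1},\dots,x_k$, respectively, for all $j\le k$. Write $S_j^\pm=S_j(V_t,K^\pm)$, and note that $S_k^+=S_k^-=:S_k$. Up to a constant independent of $t$,
\[
S_j^+=\log|X_t^1\wedge\dots\wedge X_t^j|+\sum_{i\le j}\log|V_tx_i| ,
\]
and likewise for $S_j^-$. In $S_j^++S_{k-j}^--S_k$ the terms $\log|V_tx_i|$ cancel. Wedge products of unit vectors have norm at most $1$, so this expression is at most $-\log\vol_t$ plus a constant. Summation by parts now gives
\[
\ip{\lambda^{(k)}}{\sigma(V_t,K^+)+\sigma(V_t,K^-)}=2\sum_{j<k}\big(S_j^++S_{k-j}^--S_k\big)\le C-2(k-1)\log\vol_t .
\]
Step 1, applied to $K^+$ and $K^-$, completes the proof.
\end{proof}

\subsection{Block codes}\label{sec:codes}
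We now build drifts on a finite time interval which steer the growth of one frame. Let $\bbR^n_0$ be the space of vectors whose coordinates sum to zero.

\begin{definition}[Code]
A \emph{code} of length $T\ge1$ consists of a finite set $\calD$ of bounded symmetric paths on $[0,T]$ and a measurable rule which selects $N\in\calD$ from a frame $K$ and $Q|_{[0,T]}$. It is \emph{adapted} if $N|_{[0,t]}$ depends only on $K$ and $Q|_{[0,t]}$, for all $t$. A vector $v\in\bbR_0^n$ is \emph{achievable at rate $R$} if for every $\delta>0$ there is a code with
\begin{equation}\label{eq:code}
\log|\calD|\le(R+\delta)T,\qquad\int\bbE\,|\sigma(V_T,K)-Tv|\,\rmd K\le\delta T ,
\end{equation}
where $V_T$ is the solution of \eqref{eq:V} for the selected path.
\end{definition}

\begin{proposition}[Achievable vectors]\label{prop:code}
For $b,u\in\bbR_0^n$, the vector $\lambda+b+u$ is achievable at rate $|b|^2/4+\Phi(u)$. If $b=0$, the codes can be chosen adapted.
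\end{proposition}

The proof follows Shannon's random coding argument \cite{Shannon}. It needs one lemma for each term of the rate.

\begin{lemma}[Frames with prescribed growth]\label{lem:volume}
There are $c,C>0$, depending only on $n$, such that for $u\in\bbR_0^n$ and $T>0$ the set $\{K:|\sigma(e^{Tu},K)-Tu|\le C\}$ has Haar measure at least $ce^{-T\Phi(u)}$.
\end{lemma}
\begin{proof}
Consider the unit lower triangular matrices $Z$ with $|Z_{ji}|\le e^{-T(u_j-u_i)_+}$ for $i<j$. They form a box of volume at least $e^{-T\Phi(u)}$. Both $Z$ and $Z'=e^{Tu}Ze^{-Tu}$ are unit lower triangular with entries bounded by $1$. Applying \eqref{eq:cocycle} to $e^{Tu}Z=Z'e^{Tu}$ gives
\[
\sigma(e^{Tu},Z\cdot I)=Tu+\sigma(Z',I)-\sigma(Z,I),
\]
and the last two terms are bounded. The map $Z\mapsto Z\cdot I$ is a diffeomorphism onto an open subset of $SO(n)$, the usual chart of the big Bruhat cell. Its Jacobian is bounded below on the compact set where all entries are bounded by $1$.
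\end{proof}

\begin{lemma}[Short steps]\label{lem:quenched}
For $p\in\bbR_0^n$ and $h>0$ let
\[
\psi_p(g)=\int e^{\ip p{\sigma(g,K)}}\rmd K,\qquad\Lambda_h(p)=\frac1h\,\bbE\log\psi_p(G_h).
\]
As $h\to0$, we have $\Lambda_h(p)\to\ip p\lambda+|p|^2$ and $\nabla\Lambda_h(p)\to\lambda+2p$, with the gradient taken in $\bbR_0^n$.
\end{lemma}
\begin{proof}
The derivative of $\sigma(\cdot,K)$ at $I$ in a direction $Y$ is $\diag(K^TYK)$. Its Haar average has equal coordinates and is thus orthogonal to $p$. So the smooth function $\psi_p$ has a critical point at $I$, and
\[
|\psi_p(g)-1|\le C\|g-I\|^2e^{C\ell(g)},\qquad 1/\psi_p(g)\le e^{C\ell(g)} .
\]
Since $|\log y-(y-1)|\le(y-1)^2/y$, we get $\bbE\log\psi_p(G_h)=\bbE\psi_p(G_h)-1+O(h^2)$. Lemma~\ref{lem:split} with $M=0$ gives $\bbE\psi_p(G_h)=e^{h(\ip p\lambda+|p|^2)}$, which proves the first limit. The functions $\Lambda_h$ and their limit are convex and differentiable, so the gradients converge as well.
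\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Fix $\delta>0$. In Steps 1 and 2 we allow instantaneous kicks $g_0,\dots,g_J\in SL_n(\bbR)$, so that the propagator is
\[
g_JG^{(J)}g_{J-1}\cdots g_1G^{(1)}g_0 .
\]
Here the $G^{(j)}$ are independent copies of $G_h$, the total time is $T=Jh$, and the initial frame $K$ is Haar distributed. Step 3 replaces the kicks by bounded drifts.

\emph{Step 1: rotations produce $b$.} The kicks $g_0,\dots,g_{J-1}$ will be rotations. Let $F_j$ be the frame on which $G^{(j)}$ acts. The growth before the last kick is $\Sigma=\sum_j\sigma(G^{(j)},F_j)$. If $b=0$ we take all rotations equal to $I$. Then $\bbE|\Sigma-T\lambda|=O(\sqrt T)$ by Lemma~\ref{lem:split}.

Otherwise let $p=b/2$. By Lemma~\ref{lem:quenched} we can fix $h$ such that
\[
|\nabla\Lambda_h(p)-\lambda-b|<\delta,\qquad \ip p{\nabla\Lambda_h(p)}-\Lambda_h(p)<|p|^2+\delta .
\]
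If the rotations are independent and Haar distributed, then so are the $F_j$, and they are independent of $K$ and $\mathbf G=(G^{(j)})_j$. Let $\tilde\bbP$ be the law with density
\[
D=\prod_{j\le J}\frac{e^{\ip p{\sigma(G^{(j)},F_j)}}}{\psi_p(G^{(j)})} .
\]
Under $\tilde\bbP$ the pairs $(G^{(j)},F_j)$ are i.i.d.\ and the law of $\mathbf G$ is unchanged. The coordinates of $\sigma(G^{(j)},F_j)$ sum to $\log\det G^{(j)}$, which has the law of $\tr Q_h$ and hence mean zero. So the $\tilde\bbP$-mean of $\sigma(G^{(j)},F_j)$ is $h\nabla\Lambda_h(p)$. By the law of large numbers, the event
\[
E=\big\{|\Sigma-T(\lambda+b)|\le\delta T,\ \ D\le e^{(|p|^2+\delta)T}\big\}
\]
has $\tilde\bbP(E)\to1$ as $J\to\infty$. With probability tending to one we therefore have $\tilde\bbP(E\mid\mathbf G)\ge1/2$, and then $\bbP(E\mid K,\mathbf G)\ge\frac12e^{-(|p|^2+\delta)T}$.

Draw $\lceil e^{(|p|^2+2\delta)T}\rceil$ independent sequences of Haar rotations. With probability tending to one, $E$ occurs for one of them, and we select the first such sequence. If there is none, we select $(I,\dots,I)$, for which $\Sigma$ has $L^2$ norm $O(T)$. Thus $\bbE|\Sigma-T(\lambda+b)|\le\delta T+o(T)$.

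\emph{Step 2: the last kick produces $u$.} Let $F$ be the frame on which $g_J$ acts. Draw $\lceil Te^{T\Phi(u)}\rceil$ further independent Haar rotations $O$. Note that $\sigma(e^{Tu}O,F)=\sigma(e^{Tu},OF)$. By Lemma~\ref{lem:volume}, with probability at least $1-e^{-cT}$ this vector is within $C$ of $Tu$ for one of the rotations. We select $g_J=e^{Tu}O$ for the first such $O$. If there is none we take the first rotation, with an error $O(T)$.

For large $J$, the total mean error is less than $2\delta T$ and the number of kick sequences is at most $e^{(|b|^2/4+\Phi(u)+3\delta)T}$. By Fubini's theorem we can fix a realization of the two random lists for which the error bound holds.

\emph{Step 3: from kicks to symmetric drifts.} By Ballantine's theorem \cite{Ballantine}, every real matrix of positive determinant is a product of five symmetric positive definite matrices. So each of the finitely many kicks can be written as $e^{Y_5}\cdots e^{Y_1}$ with symmetric $Y_i$. Replace the kick by a time window of length $\varepsilon$, on whose successive fifths the drift equals $5Y_1/\varepsilon,\dots,5Y_5/\varepsilon$. Between the windows the drift is zero. The $G^{(j)}$ are now the propagators of these drift-free intervals, and we keep the selection rule.

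As $\varepsilon\to0$, the propagator of each window converges in probability to its kick, by \eqref{eq:V}. By \eqref{eq:gronwall}, its value of $\ell$ stays bounded in $L^2$. Hence the mean error converges to that of Step 2, and the length of the block converges to $T$. A small $\varepsilon$ gives \eqref{eq:code} with $3\delta$ in place of $\delta$. If $b=0$, only the last kick is selected, and it depends only on $K$ and on the noise before its window. The code is then adapted.
\end{proof}

\subsection{Optimal drifts}\label{sec:examples}
To \emph{run} a code from a frame $K$ determined by the past, take a fresh Haar rotation $O$ from the seed. Let $N$ be the path selected for $(O^TK,O^TQO)$, where $Q$ now stands for the increments of the noise on the current block. Apply the drift $ONO^T$. This procedure has two properties.
\begin{itemize}
\item The drift lies in $O\calD O^T$, a list which depends on the seed alone. For a concatenation of runs we can take for $L(t)$ the product of the list sizes over the blocks meeting $[0,t]$.
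\item Given the past, $O^TK$ is Haar distributed and $O^TQO$ is an independent copy of the noise. Hence the triangular factor $\Delta(g,K)$ of the block propagator $g$ is independent of the past. Its law is that of $\Delta(V_T,K)$ in \eqref{eq:code}, with $K$ Haar distributed.
\end{itemize}
Concatenating runs of adapted codes gives an adapted drift.

\begin{proof}[Proof of Theorem~\ref{th:spectra}]
\emph{Step 1: necessity.} Suppose that a drift of rate $R$ attains $\gamma$. By Lemma~\ref{lem:typical}, $\sigma(V_t,K)/t\to\gamma$ in measure for $\bbP\otimes\rmd K$, and so almost everywhere along a sequence of times. Proposition~\ref{prop:frame} gives $\ip p{\gamma-\lambda}\le R+|p|^2$ for all $p\in\calP$. For adapted drifts it gives $\ip p{\gamma-\lambda}\le R$. Now apply Lemma~\ref{lem:dual}.

\emph{Step 2: sufficiency.} Adding a constant multiple of $I$ to the drift shifts all exponents equally, so we may assume $\gamma\in\bbR_0^n$. In the adapted case, apply Proposition~\ref{prop:code} with $b=0$ and $u=\gamma-\lambda$. In the general case, let $u$ be the projection of $\gamma-\lambda$ onto $\calC$ and let $b=\gamma-\lambda-u$. Then $b,u\in\bbR_0^n$, $\Phi(u)=0$ and $|b|^2/4=\Rant(\gamma)$. In both cases $\gamma$ is achievable at rate $R$.

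In the $j$-th block $[t_{j-1},t_j]$, run from the frame $V_{t_{j-1}}\cdot I$ a code satisfying \eqref{eq:code} with $\delta=\delta_j$. Let $\ell_j$ be the supremum of $\ell(V_{s,t})$ over this block. By \eqref{eq:gronwall}, $\bbE\ell_j^2$ is bounded in terms of the code. By repeating each code sufficiently often, we let $\delta_j\to0$ so slowly that the length, the bound on the drift, $\log|\calD|$ and $\bbE\ell_j^2$ are all $O(j^{1/4})$. Since $t_j\ge j$, the result is a drift in the sense of Definition~\ref{def:rate}, and it has rate $R$.

The increments of $\sigma(V_t,I)$ over the blocks are independent, and $\sum_j\bbE\ell_j^2/j^2<\infty$. Hence $\ell_j=o(j)$, and Kolmogorov's strong law together with \eqref{eq:code} gives $\sigma(V_t,I)/t\to\gamma$ almost surely. By \eqref{eq:tempered}, Lemma~\ref{lem:triangular} applies to the triangular factors over unit time intervals, and $\kappa(V_t)/t\to\gamma$.
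\end{proof}

Equality of the top $k$ exponents only rules out exponentially fast collapse. To rule out collapse altogether we spend slightly more information and push the singular values together.

\begin{proof}[Proof of Theorem~\ref{th:thresholds}]
The first part follows from Theorem~\ref{th:collapse}. We prove the second.

\emph{Step 1: the code.} In the anticipating case take $b=-\lambda^{(k)}$ and $u=0$, for which $|b|^2/4=R_k/4$. In the adapted case take $b=0$, and let $u$ be the vector $(0,2,\dots,2k-2,0,\dots,0)$ minus its mean, for which
\[
\Phi(u)=\sum_{i<j\le k}2(j-i)=R_k .
\]
In both cases the first $k$ coordinates of $\lambda+b+u$ are equal. Perturbing $b$, respectively $u$, we obtain from Proposition~\ref{prop:code} a vector $v$ with $v_1=\dots=v_{k-1}<v_k$ which is achievable at a rate below $R$. With $\delta$ small we thus get a code with $\log|\calD|\le RT$ whose mean growth $\bar\sigma=\int\bbE\,\sigma(V_T,K)\,\rmd K$ satisfies
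\begin{equation}\label{eq:inverted}
\max_{i<k}\bar\sigma_i-\frac1k\sum_{i\le k}\bar\sigma_i<0 .
\end{equation}

\emph{Step 2: rounds.} A \emph{round} consists of $J$ runs of this code, each started from the frame produced by the previous one. Its triangular factor $\Delta$ is a product of $J$ i.i.d.\ matrices. Put
\[
a=\frac{\|\Delta^{[k-1]}\|}{(\det\Delta^{[k]})^{1/k}},\qquad a'=\frac{\|\Delta\|}{(\det\Delta^{[k]})^{1/k}} .
\]
By the strong law and Lemma~\ref{lem:triangular}, $J^{-1}\log a$ converges almost surely to the left side of \eqref{eq:inverted}. It is dominated by an average of i.i.d.\ integrable variables, so the means converge too. Fix $J$ with $\bbE\log a<0$. We also have $\bbE|\log a'|<\infty$.

\emph{Step 3: feedback.} Perform rounds one after another. Start each round from a measurably chosen frame $K$ of left singular vectors of the current matrix $V$, so that $V=Ke^\kappa O'$ with $\kappa=\kappa(V)$ and $O'\in SO(n)$. The resulting drift is bounded and symmetric, and has rate $R$ and look-ahead $T$. It is adapted if the code is.

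If $g$ is the propagator of the round, then $gV$ has the same singular values as $\Delta e^\kappa$. Separating the first $k-1$ columns from the rest, we find
\[
\|\Delta e^\kappa\|\le e^{\kappa_1}\|\Delta^{[k-1]}\|+e^{\kappa_k}\|\Delta\|,\qquad
\|{\textstyle\bigwedge^k}(\Delta e^\kappa)\|\ge e^{\kappa_1+\dots+\kappa_k}\det\Delta^{[k]} .
\]
Thus $z(V)=\exp\big(\kappa_1-\frac1k\sum_{i\le k}\kappa_i\big)$ satisfies
\[
z(gV)\le a\,z(V)+a' .
\]
This is a random affine recursion as in \cite{Vervaat}. The pairs $(a_j,a_j')$ of successive rounds are i.i.d. Reversing their order shows that after $j$ rounds $z$ is stochastically dominated by
\[
a_1\cdots a_j+\sum_{i\le j}a_1\cdots a_{i-1}a_i' .
\]
This sequence is almost surely bounded, by Step 2. By \eqref{eq:gronwall}, the changes of $\log z$ within rounds form a tight family. Hence $(z(V_t))_{t\ge0}$ is tight.

\emph{Step 4: from singular values to points.} Add one more Haar rotation $O_0$ to the seed. Carry out the construction for the noise $O_0^TQO_0$, with solution $V_t'$, and conjugate the drift back by $O_0$. Then $V_t=O_0V_t'O_0^T$, where $V'$ is independent of $O_0$, and all the properties above are preserved. Let $x_1,\dots,x_k$ be linearly independent, and let $K$ be a frame whose first $k$ columns have the same span. Since $|V_tx_i|\le e^{\kappa_1(V_t)}$,
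\[
0\ge\log\vol_t\ge\log\vol_0-k\log z(V'_t)-\sum_{i\le k}\big(\kappa_i(V_t')-\sigma_i(V'_t,O_0^TK)\big).
\]
By Lemma~\ref{lem:typical}, the last sum is bounded in $L^1$ uniformly in $t$. So $(\log\vol_t)_{t\ge0}$ is tight. Finally, $\bbP(\vol_t\to0)\le\sup_t\bbP(\vol_t<\varepsilon)$ for every $\varepsilon>0$, and the right side tends to $0$ with $\varepsilon$.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}
\subsection{Origin of the factor four}
An adapted drift cannot bias the Brownian term in \eqref{eq:split}. It has to undo the contraction after it has happened. For $k=2$, this means locating a cluster of size $e^{-2T}$ at a cost of $2T$ nats. An anticipating drift can instead choose rotations for which the coming noise does not contract. For a fixed choice this has probability about $e^{-T/2}$, so about $e^{T/2}$ choices suffice. In both examples the drift is symmetric, so the formal gradient structure of \cite{ES} is preserved while synchronization is lost.

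\subsection{Finite look-ahead and the critical rate}
Let $R_k(\tau)$ be the infimum of the rates of drifts with look-ahead $\tau$ for which $\bbP(\vol_t\to0)<1$ for some $x_1,\dots,x_k$. Theorems~\ref{th:thresholds} and~\ref{th:collapse} give
\[
\max\Big(\frac14,\ \frac1{1+10\sqrt{R_k\tau}}\Big)\le\frac{R_k(\tau)}{R_k}\le1,\qquad\lim_{\tau\to\infty}\frac{R_k(\tau)}{R_k}=\frac14 .
\]
We do not know $R_k(\tau)$ for any $\tau\in(0,\infty)$, nor whether it is constant for small $\tau$. Theorem~\ref{th:thresholds} also leaves open whether collapse can be avoided at exactly the critical rate.

\subsection{Nonlinear layers}
The proofs use the linearity of the drift, through \eqref{eq:HC}, and the isotropy of the noise, through Lemma~\ref{lem:split}. They do not cover activation functions or self-attention. It would be interesting to know whether, in such models, the information needed to keep $k$ tokens independent still grows like $k^3$, uniformly in the width.

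\end{document}
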